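\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of Second Order Correctness\\ of the Bootstrap in Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logistic regression the responses are binary, which obstructs the usual Edgeworth expansion of the maximum likelihood estimator. A theorem of Das and Das (2020) says that their perturbation bootstrap is nevertheless second order correct once a small Gaussian noise is added to the studentized pivots. We give a short, self-contained proof. Each summand of the score is replaced by a Gaussian one with probability $1-t$, and Taylor's formula in $t$ produces an expansion for the studentized statistic directly. The same expansion supplies the tail bounds for the bootstrap. Characteristic functions, truncation of the summands and transformation theorems for Edgeworth expansions are not used. The proof needs three moments of the bootstrap weights and four moments of the design, allows a range of noise levels that does not depend on the dimension, and gives the conclusion almost surely.

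\medskip\noindent\textbf{Keywords:} Logistic regression, perturbation bootstrap, second order correctness, smoothing, Lindeberg's method, Bergstr\"om expansion.
\end{abstract}

\section{Introduction}\label{sec:intro}

Logistic regression is the standard model for a binary response. One observes independent $y_1,\dots,y_n\in\{0,1\}$ and non-random covariates $x_1,\dots,x_n\in\RR^p$, with
\[
\PP(y_i=1)=\pi(x_i^\top\beta),\qquad \pi(z)=\frac{e^z}{1+e^z}.
\]
The dimension $p$ is fixed. The maximum likelihood estimator (MLE) $\hat\beta_n$ of $\beta$ is the root $t$ of
\begin{equation}\label{eq:mle}
\sum_{i=1}^n\big(y_i-\pi(x_i^\top t)\big)x_i=0 .
\end{equation}
Its asymptotic normality is classical (cf. Fahrmeir and Kaufmann (1985)). Bootstrap approximations to its law were studied by Lee (1990), Moulton and Zeger (1991) and Claeskens et al. (2003), and in growing dimension by Choudhury and Das (2026).

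A bootstrap approximation is called second order correct (SOC) if its error is $o(n^{-1/2})$. Das and Lahiri (2019) proved this property for a perturbation bootstrap in linear regression. For the logistic model, Das and Das (2020) [hereafter DD(20)] introduced a perturbation bootstrap named PEBBLE. To deal with the discreteness of the responses they followed Lahiri (1993) and added a small Gaussian noise to both studentized pivots. Their main result, Theorem~3, states that the smoothed procedure is SOC. Our numbering and comparisons refer to their arXiv text. Choudhury and Das (2026) cite a 2025 version of that work, which we have not seen; we know of no proof by other authors.

The proof in DD(20) has three layers. The Fuk--Nagaev inequality and an expansion of the matrix square root reduce each pivot to a quadratic function of a sample mean of dimension $p+p(p+1)/2$. An Edgeworth expansion for the smoothed mean is then derived by truncation and Fourier inversion, using a series of estimates from Bhattacharya and Rao (1986). Finally, this expansion is carried over to the pivot by a transformation theorem of the type proved by Bhattacharya and Ghosh (1978).

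In this paper we replace these layers by one interpolation. Up to a negligible error, each pivot is a random matrix times the sum of the score and the noise. Integrating out the noise turns the probability of a set into the expectation of a smooth function of a sum of independent vectors. If each summand is kept with probability $t$ and is otherwise replaced by a Gaussian one, this expectation becomes a polynomial in $t$. Its value at $0$ is the normal approximation, and its derivative at $0$ is the Edgeworth correction. The remainder in Taylor's formula is controlled by the noise alone. The resulting expansion has total mass one, and this fact gives the required tail bounds. Apart from calculus, the only result we quote is Hoeffding's inequality.

The ingredients have a long history. Gaussian replacement is due to Lindeberg (1922), and its operator form to Trotter (1959). The Taylor coefficients of our polynomial are the terms of Bergstr\"om's (1951) expansion of a convolution. Bally, Caramellino and Poly (2018) derive Edgeworth expansions for non-identically distributed sums by Lindeberg's method, and reach measurable test functions through Doeblin's condition and Malliavin calculus. Zhilova (2020, 2022) uses replacement arguments with a Gaussian component to study higher order accuracy of the bootstrap. Hall (1987) showed that three moments suffice for the one-term expansion of Student's statistic with non-singular observations. Counting the increments of the denominator as having degree two, as we do, also appears in Das (2026), who treats componentwise self-normalized sums under Cram\'er's condition. Our contribution is to apply Bergstr\"om's expansion to a test function that already contains the noise, the studentization and the nonlinearity of the MLE.

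Section~\ref{sec:pebble} recalls PEBBLE and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proofs} contains two lemmas and the proof of the theorem. Section~\ref{sec:con} concludes.

\section{Description of PEBBLE}\label{sec:pebble}

The definitions in this section are those of DD(20). Let $G_1^*,\dots,G_n^*$ be independent of the data and of each other, with the law of a non-negative variable $G^*$ having mean $\mu>0$, variance $\mu^2$ and third central moment $\mu^3$. Put $\xi_i=(G_i^*-\mu)/\mu$ and $\xi=(G^*-\mu)/\mu$. Then
\[
\EE\xi=0,\qquad \EE\xi^2=\EE\xi^3=1,\qquad \EE|\xi|^3<\infty ,
\]
and nothing else about the weights will be used. Define
\[
g_n(t)=\frac1n\sum_{i=1}^n\pi(x_i^\top t)x_i,\qquad
L_n(t)=Dg_n(t)=\frac1n\sum_{i=1}^n\pi'(x_i^\top t)x_ix_i^\top ,
\]
and write $Y_i=y_i-\pi(x_i^\top\beta)$ and $\hat Y_i=y_i-\pi(x_i^\top\hat\beta_n)$. Equation \eqref{eq:mle} is the first equation below, and the second defines the PEBBLE estimator $\hat\beta_n^*$:
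\begin{align}
g_n(\hat\beta_n)-g_n(\beta)&=\frac1n\sum_{i=1}^nY_ix_i,\label{eq:orig}\\
g_n(\hat\beta_n^*)-g_n(\hat\beta_n)&=\frac1n\sum_{i=1}^n\hat Y_i\xi_ix_i.\label{eq:boot}
\end{align}
Let $Z$ and $Z^*$ be standard normal vectors in $\RR^p$, independent of each other and of everything above, and let $b_n>0$. The smoothed studentized pivots are
\begin{align*}
\check H_n&=\hat M_n^{-1/2}\big\{\sqrt n\,L_n(\hat\beta_n)(\hat\beta_n-\beta)+b_nZ\big\},
&\hat M_n&=\frac1n\sum_{i=1}^n\hat Y_i^2x_ix_i^\top,\\
\check H_n^*&=\hat M_n^{*-1/2}\big\{\sqrt n\,L_n(\hat\beta_n^*)(\hat\beta_n^*-\hat\beta_n)+b_nZ^*\big\},
&\hat M_n^*&=\frac1n\sum_{i=1}^n\hat Y_i^2\xi_i^2x_ix_i^\top .
\end{align*}
If a root or an inverse does not exist, the statistic concerned may be given any value. Conditional probability given $y_1,\dots,y_n$ is written $\PP_*$.

\section{Main Results}\label{sec:main}

Let $\Phi$ be the standard normal law on $\RR^p$, and let $(\partial B)^\epsilon$ be the $\epsilon$-neighbourhood of the boundary of $B$. Fix any class $\mathcal A_p$ of Borel subsets of $\RR^p$ such that
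\begin{equation}\label{eq:class}
\sup_{B\in\mathcal A_p}\Phi\big((\partial B)^\epsilon\big)=O(\epsilon)\qquad\text{as }\epsilon\downarrow0 .
\end{equation}
The convex Borel sets are the usual example.

\begin{theo}\label{thm:main}
Assume that
\begin{itemize}
\item[\rm(C.1)] $n^{-1}\sum_{i=1}^n\|x_i\|^4=O(1)$;
\item[\rm(C.2)] the smallest eigenvalue of $L_n(\beta)$ is bounded away from zero for large $n$;
\item[\rm(C.3)] $b_n\log n\to0$, and there is $\gamma\in(0,1/6)$ such that $b_n\ge n^{-\gamma}$ for large $n$.
\end{itemize}
Then there are a constant $C_0$, numbers $\delta_n=o(n^{-1/2})$ and events $D_n$, determined by the data and satisfying $\PP(D_n^c)=O(n^{-2})$, such that for large $n$ the following hold on $D_n$. The MLE exists, and
\begin{itemize}
\item[\rm(a)] $\PP_*\big(\hat\beta_n^*\text{ solves \eqref{eq:boot} and }\|\hat\beta_n^*-\hat\beta_n\|\le C_0n^{-1/2}(\log n)^{1/2}\big)\ge1-\delta_n$;
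\item[\rm(b)] $\displaystyle\sup_{B\in\mathcal A_p}\big|\PP_*(\check H_n^*\in B)-\PP(\check H_n\in B)\big|\le\delta_n$.
\end{itemize}
\end{theo}

To recover the theorem of DD(20), let $W_i$ be the vector that lists $Y_ix_i$ followed by the entries on and above the diagonal of $(Y_i^2-\EE Y_i^2)x_ix_i^\top$.

\begin{cor}[Theorem 3 of DD(20)]\label{cor:dd}
Let $n^{-1}\sum_i\|x_i\|^6=O(1)$, and let $n^{-1}\sum_i\operatorname{Var}(W_i)$ have a positive definite limit. Let $b_n=O(n^{-d})$ for some $d>0$ and $n^{-1/p_1}\log n=o(b_n^2)$, where $p_1=\max\{p+1,4\}$. Then the probability in {\rm(a)} is $1-o_p(n^{-1/2})$ and the supremum in {\rm(b)} is $o_p(n^{-1/2})$.
\end{cor}

Indeed, (C.1) is immediate. Condition (C.2) holds because $L_n(\beta)$ is the upper left $p\times p$ block of $n^{-1}\sum_i\operatorname{Var}(W_i)$. Since $p_1\ge4$, (C.3) holds with $\gamma=1/8$.

\begin{rem}
By the Borel--Cantelli lemma, (a) and (b) hold almost surely for all large $n$. This is the version mentioned in Remark~3.2 of DD(20) under twelve moments of the design.
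\end{rem}

\begin{rem}
DD(20) apply their Lemma~3 to the bootstrap analogue of $W_i$, which involves $\xi_i^2$ and has dimension $k=p+p(p+1)/2$. Taken literally, that lemma asks for more than six moments of $G^*$, and for $\max\{k+1,4\}$ in place of $p_1$. Neither requirement appears in the statement of their theorem, and neither is needed here.
\end{rem}

\section{Proof of the Results}\label{sec:proofs}

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors. The law $N(0,\Lambda)$ and its density are $\Phi_\Lambda$ and $\phi_\Lambda$, and $\phi=\phi_I$. For a smooth function $f$, $\|f\|_{(k)}$ is the largest supremum norm of its partial derivatives of order at most $k$. Arguments of multilinear maps are put in square brackets.

Throughout, $n$ is large, $b=b_n$, and $c\in(0,1)$ is fixed with $L_n(\beta)\ge2cI$. Constants $C$ and the bounds implicit in $O(\cdot)$ and $o(\cdot)$ are non-random. They depend only on $p$, $c$, $\gamma$, the sequence $(b_n)$, the law of $\xi$, and the bounds in (C.1) and \eqref{eq:class}. This uniformity lets us apply the lemmas conditionally on the data. By (C.1),
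\begin{equation}\label{eq:design}
\max_i\|x_i\|=O(n^{1/4}),\qquad \sum_i\|x_i\|^6=O(n^{3/2}).
\end{equation}
Put $r=2\sqrt{\log n}$ and $B_r=\{z\in\RR^p:\|z\|\le r\}$. Then $br^2\to0$, and
\begin{equation}\label{eq:tail}
\int_{B_r^c}e^{-\|z\|^2/3}\,dz\le e^{-r^2/4}\int e^{-\|z\|^2/12}\,dz=O(n^{-1}).
\end{equation}

\subsection{Auxiliary Lemmas}

The first lemma solves \eqref{eq:orig} and \eqref{eq:boot} at the same time. Since $\pi$ has bounded derivatives, (C.1) shows that $L_n$, $DL_n$ and $D^2L_n$ are bounded on $\RR^p$, uniformly in $n$. For $\theta$ with $L_n(\theta)\ge cI$, define a linear map from $\RR^p$ to $p\times p$ matrices by
\[
K_\theta(a)=\tfrac12\,DL_n(\theta)\big[L_n(\theta)^{-1}a\big]\,L_n(\theta)^{-1}.
\]
On the set of such $\theta$, the map $\theta\mapsto K_\theta$ is bounded and Lipschitz, uniformly in $n$.

\begin{lem}\label{lem:root}
There is a constant $a_0>0$ such that, if $L_n(\theta)\ge cI$ and $\|a\|\le a_0$, the equation $g_n(\theta+h)-g_n(\theta)=a$ has a unique solution $h$. It satisfies $\|h\|\le2\|a\|/c$ and
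\[
L_n(\theta+h)h=\big(I+K_\theta(a)\big)a+O(\|a\|^3).
\]
\end{lem}

\begin{proof}
Write $L=L_n(\theta)$. The map $h\mapsto h+L^{-1}\{a-g_n(\theta+h)+g_n(\theta)\}$ sends $0$ to a point of norm at most $\|a\|/c$. Its derivative is $L^{-1}\{L-L_n(\theta+h)\}=O(\|h\|)$. For small $a_0$ it is therefore a $\frac12$-contraction of the ball $\|h\|\le2\|a\|/c$ into itself, and its fixed point is a solution. There is no other: the $x_i$ span $\RR^p$, so $L_n$ is positive definite everywhere and $g_n$ is injective. Taylor's formula gives
\[
a=Lh+\tfrac12DL_n(\theta)[h]h+O(\|h\|^3),\qquad
L_n(\theta+h)h=Lh+DL_n(\theta)[h]h+O(\|h\|^3).
\]
Subtract, and insert $h=L^{-1}a+O(\|a\|^2)$.
\end{proof}

The second lemma will be applied once with $e_i=Y_i$ and once with $e_i=\hat Y_i\xi_i$.

\begin{lem}\label{lem:exp}
Let $e_1,\dots,e_n,Z$ be independent, with $Z\sim N(0,I)$, $\EE e_i=0$, and each $|e_i|$ stochastically dominated by $1+|\xi|$. Put $X_i=n^{-1/2}e_ix_i$ and
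\[
S=\sum_iX_i,\qquad V=\sum_iX_iX_i^\top,\qquad \Sigma=\EE V,\qquad \kappa=\frac1n\sum_i\EE(e_i^3)\,x_i^{\otimes3}.
\]
Suppose that $\Sigma\ge cI$ and $L_n(\theta)\ge cI$. Put $K=K_\theta$ and
\[
T=V^{-1/2}\big(I+n^{-1/2}K(S)\big)(S+bZ).
\]
Then, uniformly over all Borel sets $B\subset\RR^p$:
\begin{itemize}
\item[\rm(i)] $\PP(T\in B)=\Phi_{I+b^2\Sigma^{-1}}(B)+n^{-1/2}\int_BR\phi+o(n^{-1/2})$, where $R$ is a polynomial of degree at most three whose coefficients are fixed continuous functions of $(\Sigma,\kappa,K)$;
\item[\rm(ii)] $\PP(T\in B)\le2\Phi(B)+o(n^{-1/2})$;
\item[\rm(iii)] with probability $1-o(n^{-1/2})$, we have $\|V-\Sigma\|\le c/2$ and $\|S\|+\|Z\|\le Cr$.
\end{itemize}
\end{lem}

\begin{proof}
Note that $(\Sigma,\kappa,K)$ lies in a fixed compact set.

\medskip\noindent\emph{Step 1: integrating out the noise.}
Introduce the centred vectors
\[
U_i=\big(n^{-1/2}X_i,\ X_iX_i^\top-\Sigma_i\big),\quad\text{where }\Sigma_i=\EE X_iX_i^\top,\qquad
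U=\sum_iU_i=(n^{-1/2}S,\ V-\Sigma).
\]
Fix a constant $\rho\in(0,c/2]$ such that $\|K(a)\|\le1/2$ for $\|a\|\le\rho$. For $u=(a,v)$ with $v$ symmetric and $\|u\|\le\rho$, let
\[
A(u)=\big(I+K(a)\big)^{-1}(\Sigma+v)^{1/2}.
\]
This matrix, its inverse and its derivatives of each order are uniformly bounded, and $T=A(U)^{-1}(S+bZ)$ when $\|U\|\le\rho$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $\{\|u\|<\rho\}$ and equal to $1$ near $0$.

Until Step 5 we take $B\subset B_r$. The density of $A(u)^{-1}(s+\Lambda^{1/2}Z)$ is
\[
q_\Lambda(z;s,u)=|\det A(u)|\,\phi_\Lambda\big(A(u)z-s\big).
\]
Put $F_\Lambda(s,u)=\chi(u)\int_Bq_\Lambda(z;s,u)\,dz$, extended by zero to all $u$. Then $0\le F_\Lambda\le1$ and
\begin{equation}\label{eq:smooth}
\EE\big[\chi(U)\one_B(T)\big]=\EE F_{b^2I}(S,U).
\end{equation}
If $\lambda^2I\le\Lambda\le CI$ with $0<\lambda\le1$, then
\begin{equation}\label{eq:deriv}
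|\partial^\alpha F_\Lambda(s,u)|\le C_k\,\lambda^{-k}\min(r,1+\|s\|)^k\qquad(|\alpha|\le k).
\end{equation}
To see this, differentiate under the integral and put $w=A(u)z-s$. The integrand is bounded by a fixed number of terms $C_k(1+\|z\|)^k|\partial^\nu\phi_\Lambda(w)|$ with $|\nu|\le k$. On $B$ we have $1+\|z\|\le C\min(r,1+\|s\|)(1+\|w\|)$. Finally, $\int(1+\|w\|)^k|\partial^\nu\phi_\Lambda(w)|\,dw\le C_k\lambda^{-k}$, as one sees on rescaling by $\Lambda^{1/2}$.

\medskip\noindent\emph{Step 2: replacing one summand.}
Let $\zeta$ be a standard normal variable independent of everything else, and put $N_i=n^{-1/2}(\EE e_i^2)^{1/2}\zeta x_i\sim N(0,\Sigma_i)$. Define the convolution operators
\[
P_if(s,u)=\EE f(s+X_i,u+U_i),\qquad Q_if(s,u)=\EE f(s+N_i,u),\qquad \Delta_i=P_i-Q_i .
\]
They commute with each other and with differentiation, and $Q_iF_\Lambda=F_{\Lambda+\Sigma_i}$.

Put $\tau_i=Cn^{-1/2}(1+\|x_i\|)(1+|e_i|+|\zeta|)$, with $C$ so large that $\|X_i\|,\|N_i\|\le\tau_i$ and $\|U_i\|\le\tau_i^2$. Let $\eta=2+|\xi|+|\zeta|$. By (C.1), \eqref{eq:design} and dominated convergence,
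\begin{equation}\label{eq:tau}
\sum_i\EE\tau_i^3=O(n^{-1/2}),\qquad
\sum_i\EE\min(\tau_i^3,\tau_i^4)\le Cn^{-1/2}\,\EE\big[\eta^3\min(1,n^{-1/4}\eta)\big]=o(n^{-1/2}).
\end{equation}
For an increment $(x,u)$ with $\|x\|\le\tau$ and $\|u\|\le\tau^2$, and with derivatives taken at the origin, let
\[
\mathcal E_f(x,u)=f(x,u)-f(0)-f_s[x]-f_u[u]-\tfrac12f_{ss}[x,x].
\]
Then $|\mathcal E_f(x,u)|\le C\|f\|_{(3)}\tau^3$. If $f=F_\Lambda$ with $cI/2\le\Lambda\le CI$, we also have
\[
\mathcal E_f(x,u)=f_{su}[x,u]+\tfrac16f_{sss}[x,x,x]+O\big(\min(\tau^3,\tau^4)\big).
\]
For $\tau\le1$ both claims are Taylor's formula, the second using \eqref{eq:deriv} on $\|s\|\le1$. For $\tau>1$ they follow by bounding each term separately, the second using $0\le F_\Lambda\le1$ and \eqref{eq:deriv} at the origin.

The terms subtracted in $\mathcal E_f$ have the same expectation at $(X_i,U_i)$ as at $(N_i,0)$. Applying the first claim to the translates of $f$ and of its derivatives, we obtain
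\begin{equation}\label{eq:one}
\|\Delta_if\|_{(k)}\le C\,\EE\tau_i^3\,\|f\|_{(k+3)} .
\end{equation}
For $f=F_\Lambda$ as in the second claim, we obtain
\begin{equation}\label{eq:two}
\Delta_if(0)=\EE\Big\{f_{su}[X_i,U_i]+\tfrac16f_{sss}[X_i,X_i,X_i]\Big\}+O\big(\EE\min(\tau_i^3,\tau_i^4)\big).
\end{equation}

\medskip\noindent\emph{Step 3: interpolation.}
Consider the polynomial
\[
\omega(t)=\Big(\prod_{i=1}^n(Q_i+t\Delta_i)\Big)F_{b^2I}(0),\qquad 0\le t\le1 .
\]
Its value $\omega(1)$ is \eqref{eq:smooth}, and $\omega(0)=F_{\Sigma+b^2I}(0)=\Phi_{I+b^2\Sigma^{-1}}(B)$. Its derivatives are
\[
\omega^{(j)}(t)=\sum_{i_1,\dots,i_j\text{ distinct}}\Delta_{i_1}\cdots\Delta_{i_j}
\Big(\prod_{i\notin\{i_1,\dots,i_j\}}(Q_i+t\Delta_i)\Big)F_{b^2I}(0).
\]
Each $Q_i+t\Delta_i=(1-t)Q_i+tP_i$ is an average of translations, so it does not increase $\|\cdot\|_{(k)}$. Fix an integer $m$ with $m(1/2-3\gamma)>1/2$; for Corollary~\ref{cor:dd}, $m=5$ will do. By \eqref{eq:one}, \eqref{eq:tau} and \eqref{eq:deriv} with $\lambda=b$,
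\[
\sup_{0\le t\le1}|\omega^{(m)}(t)|\le Cn^{-m/2}(r/b)^{3m}=o(n^{-1/2}).
\]
At $t=0$ the bound is better. For $j<m$, the product in parentheses turns $F_{b^2I}$ into $F_\Lambda$ with $\Lambda=\Sigma+b^2I-\Sigma_{i_1}-\dots-\Sigma_{i_j}$. Since $\max_i\|\Sigma_i\|=O(n^{-1/2})$ by \eqref{eq:design}, we have $\Lambda\ge cI/2$. So \eqref{eq:deriv} applies with a constant $\lambda$, and
\[
|\omega^{(j)}(0)|\le Cn^{-j/2}r^{3j}=o(n^{-1/2})\qquad(2\le j<m).
\]
Taylor's formula now gives
\begin{equation}\label{eq:taylor}
\omega(1)=\omega(0)+\omega'(0)+o(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 4: the linear term.}
We have $\omega'(0)=\sum_i\Delta_iF_{\Lambda_i}(0)$, where $\Lambda_i=\Sigma+b^2I-\Sigma_i$ and $\max_i\|\Lambda_i-\Sigma\|\to0$. At $(s,u)=0$, each $(s,u)$-derivative of $q_\Lambda$ is a polynomial in $z$ times a Gaussian density, with coefficients and covariance continuous in $(\Lambda,\Sigma,K)$. As an element of $L^1(dz)$ it is therefore uniformly continuous on the compact range of these parameters. Hence the derivatives of $F_{\Lambda_i}$ in \eqref{eq:two} differ from those of $F_\Sigma$ by $o(1)$, uniformly in $i$ and $B$. Moreover,
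\[
\sum_i\EE(X_i\otimes U_i)=n^{-1/2}(\Sigma,\kappa),\qquad \sum_i\EE X_i^{\otimes3}=n^{-1/2}\kappa .
\]
Summing \eqref{eq:two} and using \eqref{eq:tau}, we get $\omega'(0)=n^{-1/2}\int_BR\phi+o(n^{-1/2})$, where
\[
R(z)\phi(z)=\big\langle\partial_s\partial_uq_\Sigma(z;0,0),(\Sigma,\kappa)\big\rangle
+\tfrac16\big\langle\partial_s^3q_\Sigma(z;0,0),\kappa\big\rangle .
\]
Here $q_\Sigma(z;0,0)=\phi(z)$, an $s$-derivative raises the degree of the polynomial factor by at most one, and a $u$-derivative raises it by at most two. So $R$ has the form stated in (i). Also $\int R\phi=0$, because $\int q_\Sigma(z;s,u)\,dz=1$ for all $(s,u)$ near $0$. With $\psi=\phi_{I+b^2\Sigma^{-1}}+n^{-1/2}R\phi$, equation \eqref{eq:taylor} reads
\begin{equation}\label{eq:local}
\EE\big[\chi(U)\one_B(T)\big]=\int_B\psi+o(n^{-1/2})\qquad(B\subset B_r).
\end{equation}

\medskip\noindent\emph{Step 5: removing the cutoffs.}
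We have $\int\psi=1$ and
\[
|\psi(z)|\le\phi(z)\big\{e^{Cb^2\|z\|^2}+Cn^{-1/2}(1+\|z\|)^3\big\}.
\]
Thus $|\psi|\le2\phi$ on $B_r$, and $\int_{B_r^c}|\psi|=O(n^{-1})$ by \eqref{eq:tail}. Taking $B=B_r$ in \eqref{eq:local} gives
\begin{equation}\label{eq:mass}
\EE\big[1-\chi(U)\one_{B_r}(T)\big]=o(n^{-1/2}).
\end{equation}
For any Borel set $B$, the difference between $\PP(T\in B)$ and $\EE[\chi(U)\one_{B\cap B_r}(T)]$ is at most \eqref{eq:mass}. So $\PP(T\in B)=\int_{B\cap B_r}\psi+o(n^{-1/2})$, which proves (i) and (ii). By \eqref{eq:mass} and \eqref{eq:tail}, with probability $1-o(n^{-1/2})$ we have $\|U\|\le\rho$, $\|T\|\le r$ and $\|Z\|\le r$. On this event $S=A(U)T-bZ$, and (iii) follows.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S,V,\Sigma,\kappa,T$ be the quantities of Lemma~\ref{lem:exp} for $e_i=Y_i$ and $\theta=\beta$. Since $\EE Y_i^2=\pi'(x_i^\top\beta)$, we have $\Sigma=L_n(\beta)\ge2cI$.

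\medskip\noindent\emph{The event $D_n$.}
Put $J=n^{-1}\sum_iY_i\pi'(x_i^\top\beta)x_i^{\otimes3}$ and $\tilde\kappa=n^{-1}\sum_iY_i^3x_i^{\otimes3}$. Let $D_n$ be the event that each of
\[
S,\qquad n^{1/2}(V-\Sigma),\qquad n^{1/4}J,\qquad n^{1/4}(\tilde\kappa-\kappa)
\]
has norm at most $C_1r$. Hoeffding's (1963) inequality says that a sum of independent centred variables, bounded in absolute value by numbers $a_i$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sum_ia_i^2))$. By (C.1) and \eqref{eq:design}, every coordinate of the four quantities is such a sum with $\sum_ia_i^2=O(1)$. Hence $\PP(D_n^c)=O(n^{-2})$ if $C_1$ is large.

On $D_n$, Lemma~\ref{lem:root} applied to \eqref{eq:orig} shows that $\hat\beta_n$ exists and that $h=\hat\beta_n-\beta=O(rn^{-1/2})$. By Taylor's formula,
\[
\hat Y_i^2=Y_i^2-2Y_i\pi'(x_i^\top\beta)\,x_i^\top h+O(\|x_i\|^2\|h\|^2),\qquad
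\hat Y_i^3=Y_i^3+O(\|x_i\|\|h\|).
\]
Write $\hat\kappa=n^{-1}\sum_i\hat Y_i^3x_i^{\otimes3}$. Using (C.1), we find that on $D_n$
\begin{gather}
\hat M_n-V=-2J[h]+O(\|h\|^2)=O(r^2n^{-3/4}),\label{eq:MV}\\
\hat M_n-\Sigma=O(rn^{-1/2}),\qquad \hat\kappa-\kappa=o(1),\qquad K_{\hat\beta_n}-K_\beta=o(1).\label{eq:par}
\end{gather}
In particular $\hat M_n\ge cI$. Likewise $L_n(\hat\beta_n)=\Sigma+O(\|h\|)\ge cI$.

\medskip\noindent\emph{Part (a).}
Fix data in $D_n$. Apply Lemma~\ref{lem:exp} under $\PP_*$ with $e_i=\hat Y_i\xi_i$, $\theta=\hat\beta_n$ and noise $Z^*$, and denote its statistics by $S^*,V^*,T^*$. Then $V^*=\hat M_n^*$. Because $\EE\xi^2=\EE\xi^3=1$, the parameters $(\Sigma,\kappa,K)$ become $(\hat M_n,\hat\kappa,K_{\hat\beta_n})$. The right side of \eqref{eq:boot} is $n^{-1/2}S^*$, which is $O(rn^{-1/2})$ on the event in Lemma~\ref{lem:exp}(iii). Lemma~\ref{lem:root} now gives (a).

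\medskip\noindent\emph{Part (b).}
On the same event, Lemma~\ref{lem:root} also gives
\[
\sqrt n\,L_n(\hat\beta_n^*)(\hat\beta_n^*-\hat\beta_n)+bZ^*
=\big(I+n^{-1/2}K_{\hat\beta_n}(S^*)\big)(S^*+bZ^*)+O\big(br^2n^{-1/2}+r^3n^{-1}\big).
\]
Since $V^*\ge cI/2$ there, $\check H_n^*-T^*$ obeys the same bound as this remainder. The calculation for $\check H_n-T$ is identical, on the intersection of $D_n$ with the event in (iii), except that $\hat M_n^{-1/2}$ must be replaced by $V^{-1/2}$. By \eqref{eq:MV} this costs $O(r^3n^{-3/4})$, because $M\mapsto M^{-1/2}$ is smooth on the compact convex set $cI/2\le M\le CI$. Thus there are numbers $\epsilon_n=o(n^{-1/2})$ with
\[
\PP\big(\|\check H_n-T\|\ge\epsilon_n\big)=o(n^{-1/2}),\qquad
\PP_*\big(\|\check H_n^*-T^*\|\ge\epsilon_n\big)=o(n^{-1/2}).
\]
If exactly one of two points lies in $B$, the segment joining them meets $\partial B$. Therefore Lemma~\ref{lem:exp}(ii) and \eqref{eq:class} give, uniformly over $B\in\mathcal A_p$,
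\[
\big|\PP(\check H_n\in B)-\PP(T\in B)\big|\le2\Phi\big((\partial B)^{\epsilon_n}\big)+o(n^{-1/2})=o(n^{-1/2}),
\]
and the same holds for $\check H_n^*$ and $T^*$ under $\PP_*$.

It remains to compare the expansions (i) for $T$ and $T^*$. The map $\Lambda\mapsto\phi_\Lambda\in L^1$ is Lipschitz near $I$. By \eqref{eq:par}, the Gaussian terms therefore differ by
\[
O\big(b^2\|\hat M_n^{-1}-\Sigma^{-1}\|\big)=O(b^2rn^{-1/2})=o(n^{-1/2}).
\]
By \eqref{eq:par} and uniform continuity, the coefficients of the two polynomials $R$ differ by $o(1)$. So the correction terms also differ by $o(n^{-1/2})$. All these bounds are uniform over $B\in\mathcal A_p$ and over data in $D_n$, which proves (b).
\end{proof}

\section{Conclusion}\label{sec:con}

The second order correctness of PEBBLE follows from a deterministic inversion of the likelihood equation and one expansion, each used for both the sample and the bootstrap. The proof shows what the two design choices of the method do. The moment conditions on the weights make the parameters of the two expansions agree asymptotically. The lower bound on the noise level enters only once, to control the remainder in Taylor's formula for $\omega$. Since the studentizing matrix is an argument of the test function and is never approximated by a Gaussian matrix, its entries need neither a finite variance nor a non-degenerate joint law with the score. We do not claim that the exponent $1/6$ in (C.3) is optimal.

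\end{document}
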